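# The Tukey median of compact convex random sets. Centerpoints and a central limit theorem governed by smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deepest sets for the Tukey depth of a compact convex random set in $\mathbb R^p$. Although the sample space is infinite-dimensional, every distribution has a median of depth at least $1/(p+1)$, and this constant is sharp. We obtain a breakdown bound and, without assuming symmetry, the limit distribution of the largest sample median. For regular, nondegenerate symmetric distributions, the sample medians are asymptotically Gaussian if and only if the center has a smooth boundary. If the center also has positive curvature, the maximal sample depth is $1/2-(c+o_{\mathbb P}(1))(\log n/n)^{2/3}$, with an explicit constant $c$ in every dimension.

## 1. Introduction

Particle shapes and vectors of interval measurements are naturally recorded as compact convex sets. Their usual summary, the Minkowski average, can be moved arbitrarily far by one observation. A main purpose of defining a depth for such data is to replace that average by a deepest set.

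For points in $\mathbb R^p$, the maximizer of Tukey's depth [22] is supported by three classical results.

- **T1.** Its depth is at least $1/(p+1)$ (Rado [20]).
- **T2.** Its breakdown point is at least $1/(p+1)$, and at least $1/3$ under symmetry (Donoho and Gasko [7]).
- **T3.** For regular symmetric distributions it converges at rate $\sqrt n$. The limit solves a max–min problem for a Gaussian process and is not in general normal (Nolan [19], Bai and He [1], Massé [17]).

Cascos, Li and Molchanov [3] extended the depth to convex sets through support functions. González-De La Fuente, Nieto-Reyes and Terán [9] derived it from a notion of halfspace and examined it against a list of axioms. The latter authors subsequently identified the deepest elements for fuzzy sets on the line [10]. In [11] they obtain, in any dimension, consistency of sample maximizers for continuous distributions with a unique population maximizer. We know of no counterpart of T1–T3 for $p\ge2$. Even T1 is not to be taken for granted, since halfspace depth often degenerates in infinite dimension [4].

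This paper proves counterparts of all three results. The first two hold with the classical constants (Theorem 4.1 and Proposition 4.2). The third takes a different form.

- The largest sample median has an explicit limit law at rate $\sqrt n$ whenever its population version has interior points (Theorem 4.3).
- If the population median is smooth, **every** choice of sample medians satisfies the same Gaussian central limit theorem, uniformly over directions. If a nondegenerate symmetric distribution has a center with even one singular boundary point, **no** choice has a Gaussian limit (Theorem 4.5).
- Under positive curvature, the remainder in the Gaussian case is of order $(\log n/n)^{2/3}$, and we compute its constant (Theorem 4.7).

Several earlier ideas enter the proofs. Intersections of quantile halfspaces describe the depth regions of point data, whose empirical behaviour is studied by Brunel [2] and by Ilienko, Molchanov and Turin [12]. They also appear in work of Martínez-Sandoval and Tamam [16], who prove a centerpoint theorem for the depth of a *point* with respect to a family of convex sets. For the depth of a set, the support function must in addition be bounded from below. Our quantile expansions are of a standard type; compare Kuelbs and Zinn [14]. The rate $(\log n/n)^{2/3}$ is familiar from concave majorants on the line [13, 8]. For point data, Minsker and Yao [18] recently obtained asymptotic normality by modifying the estimator. Here the estimator is unchanged, and normality comes from the shape of the center.

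Section 2 fixes notation. Section 3 describes the depth regions. Section 4 contains the results and their proofs, and Section 5 discusses their scope.

## 2. Preliminaries on compact convex random sets

Throughout, $p\ge2$, $S$ is the unit sphere of $\mathbb R^p$, and $\mathcal K_c(\mathbb R^p)$ is the family of non-empty compact convex sets. The support function $s_K(u)=\max_{x\in K}\langle x,u\rangle$ is sublinear on $\mathbb R^p$, with Lipschitz constant $\|K\|=\max_{x\in K}|x|$. The Hausdorff distance is $d_{\mathcal H}(K,L)=\|s_K-s_L\|_\infty$, where the norm is taken over $S$. We call $K$ *smooth* if it has interior points and exactly one outer unit normal at each boundary point. See [21] for the convex geometry used below.

A compact convex random set $\Gamma$ is a Borel random element of $\mathcal K_c(\mathbb R^p)$. Its law is $\mathbb P$, and $\mathbb P_n$ is the empirical law of $n$ independent copies. Outer probability is understood for suprema whose measurability is not discussed.

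The Wulff shape of $b:S\to\mathbb R$ is
$$W(b)=\{x:\langle x,u\rangle\le b(u)\text{ for all }u\in S\}.$$
For a finite measure $\mu$ on $S$, write $\mu b=\int b\,d\mu$ and $\bar\mu=\int v\,d\mu(v)$. Measures are nonnegative unless called signed.

**Lemma 2.1.** *If $b$ is continuous and positive, then*
$$s_{W(b)}(u)=\min\{\mu b:\bar\mu=u\},\qquad u\in S.$$
*Some minimizer has at most $p+1$ atoms, and every minimizer has mass at most $\max b/\min b$.*

*Proof.* If $x\in W(b)$ and $\bar\mu=u$, integration gives $\langle x,u\rangle\le\mu b$.

The convex hull $B$ of $\{v/b(v):v\in S\}$ is compact, contains the origin in its interior, and has polar $W(b)$. With $t=s_{W(b)}(u)>0$, the bipolar theorem gives $u/t\in B$. By Carathéodory's theorem, $u/t$ is a convex combination $\sum_{i=1}^{p+1}\lambda_iv_i/b(v_i)$. Then $\mu=\sum_i t\lambda_i b(v_i)^{-1}\delta_{v_i}$ has $\bar\mu=u$ and $\mu b=t$.

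Finally, every minimizer satisfies $\mu(S)\min b\le\mu b\le b(u)$. ∎

## 3. Depth regions and Tukey medians in $\mathcal K_c(\mathbb R^p)$

The Tukey depth of [3, 9] is
$$D(K;\mathbb P)=\inf_{u\in S}\min\{\mathbb P(s_\Gamma(u)\le s_K(u)),\ \mathbb P(s_\Gamma(u)\ge s_K(u))\}.$$
Put $\alpha^*=\sup_KD(K;\mathbb P)$. A *Tukey median* is a set of depth $\alpha^*$. If $\Gamma$ is compact-symmetric in the sense of [9], meaning that for some $K$ each $s_\Gamma(u)$ is symmetric about $s_K(u)$, then $\alpha^*\ge1/2$.

For $0<\alpha<1$, let
$$a_\alpha(u)=\min\{t:\mathbb P(s_\Gamma(u)\le t)\ge\alpha\},\qquad b_\alpha(u)=\max\{t:\mathbb P(s_\Gamma(u)\ge t)\ge\alpha\}.$$
Then
$$D(K;\mathbb P)\ge\alpha\iff a_\alpha\le s_K\le b_\alpha\text{ on }S. \tag{1}$$
Consequently, if some set has depth at least $\alpha$, then $W(b_\alpha)$ is the largest such set.

### 3.1. Sample medians

Replacing $\mathbb P$ by $\mathbb P_n$ defines the sample medians, the maximal sample depth $\hat\alpha_n$, and the functions $\hat a_\alpha,\hat b_\alpha$. These functions are continuous, being order statistics of continuous functions.

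We call $\hat q$ an *empirical $\beta$-quantile in direction $u$* if
$$\mathbb P_n(s_\Gamma(u)<\hat q)\le\beta\le\mathbb P_n(s_\Gamma(u)\le\hat q). \tag{2}$$
Thus $\hat a_\alpha(u)$ and $\hat b_\alpha(u)$ are empirical quantiles of orders $\alpha$ and $1-\alpha$.

## 4. Properties of the Tukey median

### 4.1. Property I. Existence of deep sets

The first result needs no assumption on the distribution.

**Theorem 4.1.** *Every compact convex random set in $\mathbb R^p$ has a Tukey median $M$ that contains all its Tukey medians. Moreover,*
$$\alpha^*\ge\frac1{p+1},$$
*and this constant cannot be increased.*

*Proof.* Fix $0<\alpha<1/(p+1)$ and $u\in S$. Consider the halfspaces
$$H_0=\{x:\langle x,u\rangle\ge a_\alpha(u)\},\qquad H_v=\{x:\langle x,v\rangle\le b_\alpha(v)\},\quad v\in S.$$
Associate with them the events $\{s_\Gamma(u)<a_\alpha(u)\}$ and $\{s_\Gamma(v)>b_\alpha(v)\}$. Each has probability at most $\alpha$.

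Given any $p+1$ of the halfspaces, some realization of $\Gamma$ avoids all the associated events. A point of that realization maximizing $\langle\cdot,u\rangle$ lies in all $p+1$ halfspaces. By Helly's theorem every finite subfamily intersects. The halfspaces $H_v$ for the positive and negative coordinate directions cut out a compact set, so the whole family intersects.

Hence $W(b_\alpha)$ is non-empty and $s_{W(b_\alpha)}(u)\ge a_\alpha(u)$. Since $u$ was arbitrary, (1) shows that $W(b_\alpha)$ has depth at least $\alpha$. This proves the bound.

As $\alpha\uparrow\alpha^*$, the sets $W(b_\alpha)$ decrease to a non-empty compact convex set $M$, and their support functions decrease to $s_M$. Passing to the limit in (1) gives $a_\beta\le s_M\le b_\beta$ for every $\beta<\alpha^*$. Thus $M$ is a median. Every median lies in all these Wulff shapes, hence in $M$.

For sharpness, let $\Gamma=\{X\}$ with $X$ uniform on the vertices of a simplex. Given $K$, choose $x\in K$. Some barycentric coordinate of $x$ is positive, so $\mathbb P(\langle X,u\rangle\ge\langle x,u\rangle)\le1/(p+1)$ for some $u$. Since $s_K(u)\ge\langle x,u\rangle$, the depth of $K$ is at most $1/(p+1)$. ∎

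From now on $M$ is the largest median and $\hat M_n$ is its sample version. By affine invariance of the depth [9], both are equivariant under invertible affine maps.

### 4.2. Property II. Robustness

Theorem 4.1 makes the argument of Donoho and Gasko [7] available for sets.

**Proposition 4.2.** *Let $0\le\varepsilon<\max\{1/(p+1),\ \alpha^*/(1+\alpha^*)\}$. There is a compact set that contains every Tukey median of $(1-\varepsilon)\mathbb P+\varepsilon\mathbb Q$, for every law $\mathbb Q$ on $\mathcal K_c(\mathbb R^p)$.*

*Proof.* The depth of any $L$ under the mixture lies between $(1-\varepsilon)D(L;\mathbb P)$ and $(1-\varepsilon)D(L;\mathbb P)+\varepsilon$. By Theorem 4.1, a median $L$ of the mixture therefore satisfies
$$(1-\varepsilon)D(L;\mathbb P)\ge\max\{1/(p+1),(1-\varepsilon)\alpha^*\}-\varepsilon>0.$$
By (1), $L\subseteq W(b_\beta)$ for some $\beta>0$ independent of $\mathbb Q$. ∎

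The breakdown point is thus at least $1/(p+1)$, and at least $1/3$ under compact symmetry.

### 4.3. Property III. Limit distribution

Let $F(u,t)=\mathbb P(s_\Gamma(u)\le t)$. We use the following regularity condition.

**(A)** *We have $\mathbb E\log^2(1+\|\Gamma\|)<\infty$. Each $F(u,\cdot)$ is continuous. On $\{0<F<1\}$ the derivative $\partial_tF$ exists and is positive and jointly continuous.*

Under (A), $F$ is jointly continuous and $\alpha^*\le1/2$. The quantile $q(u,\beta)$ is unique, and both $q$ and $w=\partial_\beta q>0$ are continuous on $S\times(0,1)$. Define
$$G_n(u,\beta)=\sqrt n\,\big[\beta-\mathbb P_n(s_\Gamma(u)\le q(u,\beta))\big],$$
and let $G$ be the centered Gaussian process with the same covariance.

Write $a,w_-,G_-$ for the restrictions of $q,w,G$ to $\beta=\alpha^*$, and $b,w_+,G_+$ for their restrictions to $\beta=1-\alpha^*$. Then $M=W(b)$. Put
$$\mathcal B_0=\{\mu:\bar\mu\in S,\ \mu b=a(\bar\mu)\},\qquad \mathcal B(u)=\{\mu:\bar\mu=u,\ \mu b=s_M(u)\}.$$

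**Theorem 4.3.** *Assume (A), and suppose that $M$ has interior points. Then $\mathcal B_0$ and all the $\mathcal B(u)$ are non-empty and weakly compact. Define*
$$\Delta=\max_{\mu\in\mathcal B_0}\frac{(w_-G_-)(\bar\mu)-\mu(w_+G_+)}{w_-(\bar\mu)+\mu w_+},\qquad Z(u)=\min_{\mu\in\mathcal B(u)}\mu\big(w_+(G_++\Delta)\big). \tag{3}$$
*Jointly in distribution,*
$$\sqrt n(\alpha^*-\hat\alpha_n)\to\Delta,\qquad \sqrt n(s_{\hat M_n}-s_M)\to Z.$$
*The second convergence holds for finite-dimensional distributions and in $L^k(S)$ for $1\le k<\infty$. Furthermore, $d_{\mathcal H}(\hat M_n,M)=O_{\mathbb P}(n^{-1/2})$.*

We first linearize the empirical quantiles.

**Lemma 4.4.** *Assume (A), and let $I\subset(0,1)$ be a compact interval. Then $G_n$ converges weakly to $G$ in $\ell^\infty(S\times I)$, and $G$ has continuous paths. Uniformly over $(u,\beta)\in S\times I$ and over all $\hat q$ satisfying (2),*
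$$\sqrt n(\hat q-q(u,\beta))=w(u,\beta)G_n(u,\beta)+o_{\mathbb P}(1). \tag{4}$$

*Proof.* Choose a compact interval $I'\subset(0,1)$ containing $I$ in its interior. The set $T=\{(u,t):F(u,t)\in I'\}$ is compact. Let $\mathcal F$ consist of the indicators of $\{s_\Gamma(u)\le t\}$ and $\{s_\Gamma(u)<t\}$ for $(u,t)\in T$. Put $R=1+\|\Gamma\|$.

If $(u,t)$ is within $\delta$ of $(u_0,t_0)\in T$, both indicators lie between
$$\mathbf 1\{s_\Gamma(u_0)<t_0-\delta R\}\quad\text{and}\quad\mathbf 1\{s_\Gamma(u_0)\le t_0+\delta R\}.$$
For small $\delta$, this covers $\mathcal F$ by $O(\delta^{-p})$ brackets, each of $L^1(\mathbb P)$-size at most
$$\mathbb P(R>\delta^{-1/2})+C\delta^{1/2}. \tag{5}$$
By (A), this is $O(\log^{-2}(1/\delta))$. The $L^2$ bracketing entropy at scale $\varepsilon$ is therefore $O(1/\varepsilon)$. Its square root is integrable at zero, so $\mathcal F$ is Donsker by the bracketing central limit theorem [23, Section 2.5.2]. The parametrization is $L^2$-continuous, so $G$ has continuous paths.

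By the uniform law of large numbers at the endpoints of $I'$, all the pairs $(u,\hat q)$ lie in $T$ with probability tending to one. Put $\gamma=F(u,\hat q)$. Strict and non-strict indicators are at $L^2$-distance zero, so (2) and asymptotic equicontinuity give
$$\sqrt n(\gamma-\beta)=G_n(u,\gamma)+o_{\mathbb P}(1).$$
Thus $\gamma-\beta=O_{\mathbb P}(n^{-1/2})$ uniformly, and $G_n(u,\gamma)$ may be replaced by $G_n(u,\beta)$. The mean value theorem applied to $\hat q=q(u,\gamma)$ yields (4). ∎

*Proof of Theorem 4.3.* The statement is unchanged by translations, so assume $0\in\operatorname{int}M$. Then $b\ge s_M>0$. The set
$$\mathcal B=\{\mu:\bar\mu\in S,\ \mu(S)\le2\max b/\min b\}$$
is weakly compact. It contains $\mathcal B_0$ and $\mathcal B(u)$ as closed subsets, and $\mathcal B(u)\ne\emptyset$ by Lemma 2.1. The same lemma shows that, for continuous $a',b'$ with $b'$ close enough to $b$,
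$$a'\le s_K\le b'\text{ for some }K\iff\max_{\mu\in\mathcal B}\,[a'(\bar\mu)-\mu b']\le0. \tag{6}$$
In (6) it suffices to test measures with at most $p+1$ atoms.

In particular, $\phi(\mu)=a(\bar\mu)-\mu b$ is nonpositive on $\mathcal B$. If its maximum were negative, (6) and continuity of $q$ would give a set of depth greater than $\alpha^*$. So its zero set $\mathcal B_0$ is non-empty.

We use an elementary form of Danskin's theorem [6]. Suppose that $\phi\le0$ and $\psi$ are continuous on a compact metric space, that $\phi$ vanishes somewhere, and that $\psi_n\to\psi$ uniformly. Then
$$\sup(\sqrt n\,\phi+\psi_n)\to\max_{\{\phi=0\}}\psi. \tag{7}$$
The lower bound follows by restricting to the zero set. The upper bound holds because near-maximizers have $\phi=O(n^{-1/2})$, and hence accumulate on the zero set.

By the almost sure representation theorem [23, Theorem 1.10.4], we may suppose that $G_n\to G$ and that the remainder in (4) tends to zero, both uniformly and almost surely. For $\alpha=\alpha^*-x/\sqrt n$ we then have, uniformly on $S$ and for bounded $x$,
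$$\sqrt n(\hat a_\alpha-a)\to w_-(G_--x),\qquad \sqrt n(\hat b_\alpha-b)\to w_+(G_++x). \tag{8}$$
By (7), $\sqrt n\max_{\mathcal B}[\hat a_\alpha(\bar\mu)-\mu\hat b_\alpha]$ converges to
$$\max_{\mu\in\mathcal B_0}\big[(w_-G_-)(\bar\mu)-\mu(w_+G_+)-x(w_-(\bar\mu)+\mu w_+)\big].$$
This is negative for $x>\Delta$ and positive for $x<\Delta$. By (1) and (6), $\sqrt n(\alpha^*-\hat\alpha_n)\to\Delta$.

Hence (8) holds with $\alpha=\hat\alpha_n$ and $x=\Delta$. Since $\hat M_n=W(\hat b_{\hat\alpha_n})$, for large $n$ we have
$$\sqrt n(s_{\hat M_n}(u)-s_M(u))=\min_{\mu\in\mathcal B,\ \bar\mu=u}\big[\sqrt n(\mu b-s_M(u))+\sqrt n\,\mu(\hat b_{\hat\alpha_n}-b)\big].$$
This expression is bounded uniformly in $u$ and in large $n$, and converges to $Z(u)$ by (7). The Hausdorff bound follows, and bounded convergence gives convergence in $L^k(S)$. ∎

### 4.4. Property IV. Asymptotic normality

Under (A), if $\alpha^*=1/2$, then (1) shows that $M$ is the only median and that $m:=s_M=q(\cdot,1/2)$. In this case we write $w,G_n,G$ for their restrictions to $\beta=1/2$, and put
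$$f=1/w,\qquad \xi(u)=\mathbf 1\{s_\Gamma(u)\le m(u)\}.$$
So $f(u)$ is the density of $s_\Gamma(u)$ at its median. The converse part of the next theorem uses a nondegeneracy condition.

**(N)** *No nonzero finite signed measure $\nu$ on $S$ satisfies $\int(\tfrac12-\xi)\,d\nu=0$ almost surely.*

**Theorem 4.5.** *Assume (A).*

*(a) If $M$ is smooth, then $\alpha^*=1/2$, $\hat\alpha_n=1/2+o_{\mathbb P}(n^{-1/2})$, and*
$$\sup_{L\text{ a sample median}}\big\|\sqrt n(s_L-m)-wG_n\big\|_\infty\to0\quad\text{in probability}. \tag{9}$$
*Consequently, for every measurable choice $L_n$ of sample medians, $\sqrt n(s_{L_n}-m)$ converges weakly in $C(S)$ to the centered Gaussian process with covariance*
$$\frac{\mathbb E\,\xi(u)\xi(v)-1/4}{f(u)f(v)}.$$

*(b) Suppose that $\alpha^*=1/2$, that (N) holds, and that $M$ is not smooth. Then $\sqrt n(1/2-\hat\alpha_n)$ has a nonnegative weak limit which is not identically zero. For every measurable choice $L_n$ of sample medians, $\sqrt n\,d_{\mathcal H}(L_n,M)=O_{\mathbb P}(1)$. However, no subsequence of $\sqrt n(s_{L_n}-m)$ converges in finite-dimensional distributions to a Gaussian process, or to a process with mean zero.*

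*Proof.* (a) Let $\mu\in\mathcal B(u)$, and choose $x\in M$ with $\langle x,u\rangle=s_M(u)$. Then
$$\int[b(v)-\langle x,v\rangle]\,d\mu(v)=0,\qquad b(v)\ge s_M(v)\ge\langle x,v\rangle.$$
Thus $\mu$ is carried by the outer unit normals at $x$. Smoothness forces $\mu=\delta_u$.

Every $\mu\in\mathcal B_0$ belongs to $\mathcal B(\bar\mu)$, because $a(\bar\mu)\le s_M(\bar\mu)\le\mu b$. So the non-empty set $\mathcal B_0$ consists of Dirac measures. Hence $a(u)=b(u)$ for some $u$, which gives $\alpha^*=1/2$. Formula (3) now gives $\Delta=0$.

The support function of every sample median lies between $\hat a_{\hat\alpha_n}$ and $\hat b_{\hat\alpha_n}$. By (4), both are $m+n^{-1/2}wG_n+o_{\mathbb P}(n^{-1/2})$ uniformly. This proves (9).

(b) First, $M$ has interior points. Otherwise $m(u)+m(-u)=0$ for some $u$. As $s_\Gamma(u)+s_\Gamma(-u)\ge0$, the events $\{s_\Gamma(u)<m(u)\}$ and $\{s_\Gamma(-u)<m(-u)\}$ would be disjoint. Each has probability $1/2$, so $\xi(u)+\xi(-u)=1$ almost surely, contradicting (N). Theorem 4.3 therefore applies.

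Next, the law of $G$ has full support in $C(S)$. Indeed, its support is a closed linear subspace, and a signed measure $\nu$ annihilating this subspace satisfies
$$0=\mathbb E(\nu G)^2=\mathbb E\Big(\int(\tfrac12-\xi)\,d\nu\Big)^2.$$
By (N), $\nu=0$.

Choose distinct outer unit normals $v_1,v_2$ at one boundary point of $M$. They are not antipodal, since $M$ has interior points. Put
$$\mu=\frac{\delta_{v_1}+\delta_{v_2}}{|v_1+v_2|},\qquad u=\bar\mu.$$
Then $\mu m=m(u)$, so $\mu\in\mathcal B_0$, and $\mu(S)>1$.

Regard $\Delta$ in (3) as a continuous function of $G\in C(S)$. The set $\mathcal B_0$ contains all Dirac measures, and all its members have mass at least one. Therefore
$$\Delta\ge0,\qquad \Delta(-f)>0,\qquad \Delta(\lambda f)=0\quad(\lambda\ge0).$$
Full support gives $\mathbb P(\Delta>0)>0$.

Let $Z_n=\sqrt n(s_{L_n}-m)$. In the almost sure representation, (1) and (8) give
$$w(G-\Delta)-o(1)\le Z_n\le w(G+\Delta)+o(1).$$
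This proves the Hausdorff bound. Now consider the linear statistic $T_n=\mu Z_n-Z_n(u)$. It is nonnegative, because $s_{L_n}$ is sublinear and $\mu m=m(u)$. Also
$$T_n\ge V(G)-o(1),\qquad V(G)=\mu(wG)-(wG)(u)-\Delta(G)\,(w(u)+\mu w).$$
The function $V$ is continuous and $V(\lambda f)=\lambda(\mu(S)-1)\to\infty$ as $\lambda\to\infty$. By full support, $\mathbb P(V(G)>y)>0$ for every $y$.

Every weak limit of a subsequence of $T_n$ is thus nonnegative and unbounded. Such a variable is neither Gaussian nor of mean zero. ∎

**Example 4.6 (balls and boxes).** Let $(X,Y)$ be uniform in the unit ball of $\mathbb R^p\times\mathbb R$, and let $\Gamma$ be the ball with center $X$ and radius $1+Y$. Alternatively, let $U$ be uniform in the unit ball of $\mathbb R^{2p}$, and let $\Gamma=\prod_{i=1}^p[-1-U_{p+i},1+U_i]$. The support functions on $S$ are, respectively,
$$1+\langle(X,Y),(u,1)\rangle\qquad\text{and}\qquad\textstyle\sum_i|u_i|+\langle U,(u^+,u^-)\rangle.$$
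Both models are compact-symmetric and satisfy (A).

Both also satisfy (N). The maps $u\mapsto(u,1)$ and $u\mapsto(u^+,u^-)$ send distinct directions to distinct rays in an open halfspace. Central projection therefore carries a signed measure $\nu$ as in (N) injectively to a compactly supported signed measure on a hyperplane. That measure gives half its total mass to almost every halfspace of the hyperplane. Halfspaces missing its support show that the total mass is zero. The Cramér–Wold theorem then gives $\nu=0$.

Thus every choice of Tukey medians of these random balls is asymptotically Gaussian, while no choice of Tukey medians of these random boxes is.

### 4.5. Property V. The exact remainder under positive curvature

We now determine the size of the error in (9). In addition to (A), assume the following.

**(C1)** *We have $\alpha^*=1/2$, and $M$ is of class $C^2_+$. That is, $m=s_M$ is $C^2$ away from the origin and $Q_u(z):=f(u)\langle\nabla^2m(u)z,z\rangle>0$ for $u\in S$ and nonzero $z\perp u$.*

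**(C2)** *All moments of $\|\Gamma\|$ are finite, and $w(u,\beta)$ is Lipschitz near $S\times\{1/2\}$.*

**(C3)** *There are seminorms $\kappa_u$ on $\mathbb R^p$, continuous in $u$ and with $\kappa_u(u)=0$, such that uniformly as $|v-u|\to0$,*
$$\rho(u,v):=\mathbb P(\xi(u)\ne\xi(v))=\kappa_u(v-u)+o(|v-u|).$$

**(C4)** *For $0<|u-v|\le1$, the pair $(s_\Gamma(u),s_\Gamma(v))$ has a density bounded by $C/|u-v|$.*

The constant in the theorem compares the rate at which $s_\Gamma-m$ changes sign with the radii of curvature of $M$:
$$\Lambda=\max_{u\in S}\ \max_{0\ne z\perp u}\frac{\kappa_u(z)}{\sqrt{Q_u(z)}},\qquad c_\Gamma=\frac34\left(\frac{(p-1)\Lambda}{12}\right)^{2/3}.$$

**Theorem 4.7.** *Under (A) and (C1)–(C4),*
$$\left(\frac n{\log n}\right)^{2/3}\left(\frac12-\hat\alpha_n\right)\to c_\Gamma\quad\text{in probability}.$$
*Moreover, uniformly over all sample medians $L$,*
$$\left(\frac n{\log n}\right)^{2/3}\big\|f\,(s_L-m)-n^{-1/2}G_n\big\|_\infty\to c_\Gamma\quad\text{in probability}.$$

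Write $d=p-1$, $\ell=(\log n)/n$, $r=\ell^{1/3}$ and $g=n^{-1/2}G_n=\frac12-\mathbb P_n\xi$. The proof needs a quantitative version of Lemma 4.4.

**Lemma 4.8.** *Under these assumptions there is a constant $C$ such that, with probability tending to one,*
$$\|g\|_\infty\le C\sqrt\ell,\qquad |g(u)-g(v)|\le C\big(\sqrt{\ell|u-v|}+\ell\big)\quad(u,v\in S), \tag{10}$$
*and every empirical $(\frac12+y)$-quantile $\hat q$ with $|y|\le\sqrt\ell$, in every direction $u$, satisfies*
$$|\hat q-m(u)-w(u)(g(u)+y)|\le C\ell^{3/4}. \tag{11}$$

*Proof.* Take the brackets of Lemma 4.4 with $\delta=n^{-4}$. There are polynomially many, and by (5) each has size $O(n^{-2})$. Bernstein's inequality and a union bound show that, with probability tending to one,
$$|(\mathbb P_n-\mathbb P)\psi|\le C\big(\sqrt{\ell\,\mathbb P|\psi|}+\ell\big)$$
whenever $\psi$ is a bracket endpoint or a difference of two endpoints. In particular, each bracket has $L^1(\mathbb P_n)$-size $O(\ell)$. After increasing $C$, the inequality therefore holds throughout $\mathcal F$ and $\mathcal F-\mathcal F$. Since (C3) implies $\rho(u,v)\le C|u-v|$, we obtain (10).

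For $\gamma=F(u,\hat q)$, the same inequality and (2) give
$$\gamma-\tfrac12-y=n^{-1/2}G_n(u,\gamma)+O(\ell).$$
So $\gamma-\frac12=O(\sqrt\ell)$, and then $n^{-1/2}G_n(u,\gamma)=g(u)+O(\ell^{3/4})$. By (C2), $q(u,\gamma)=m(u)+w(u)(\gamma-\frac12)+O(\ell)$. This proves (11). ∎

*Proof of Theorem 4.7.* Assume $0\in\operatorname{int}M$ and work on the event of Lemma 4.8. Note that $\ell^{3/4}=o(r^2)$. All error terms below are uniform in the measures considered.

*Step 1. Localization.* Let $\mu\in\mathcal B$ have at most $p+1$ atoms, and put
$$u=\bar\mu,\qquad \tau^2=\int|v-u|^2\,d\mu(v),\qquad J=\mu m-m(u).$$
Then $\mu(S)=1+\tau^2/2$ and $J=\int[m(v)-\langle\nabla m(u),v\rangle]\,d\mu(v)$. The integrand is positive for $v\ne u$, since $M$ is smooth. Taylor's formula gives
$$f(u)\,[m(v)-\langle\nabla m(u),v\rangle]=\tfrac12Q_u(v-u)+o(|v-u|^2). \tag{12}$$
By compactness, $J\ge c_0\tau^2$ for some $c_0>0$.

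Fix $x\in\mathbb R$ and let $\alpha=\frac12-xr^2$. By (11),
$$\hat a_\alpha(u)-\mu\hat b_\alpha=(wg)(u)-\mu(wg)-J-xr^2(w(u)+\mu w)+o(r^2). \tag{13}$$
The function $wg$ also satisfies (10), with a larger constant. Hölder's inequality gives
$$|(wg)(u)-\mu(wg)|\le C\big(\sqrt{\ell\tau}+\ell+\sqrt\ell\,\tau^2\big).$$
Hence, for a sufficiently large constant $C_1$ and large $n$, (13) is negative whenever $\tau>C_1r$.

For $\tau\le C_1r$, the Lipschitz property of $w$ shows that (13) equals $w(u)[\Psi(\mu)-2xr^2]+o(r^2)$, where
$$\Psi(\mu)=\int[g(u)-g(v)]\,d\mu(v)-f(u)J.$$
By (6), the first assertion will follow if, for every sufficiently large $C_1$,
$$r^{-2}\sup_{\tau\le C_1r}\Psi(\mu)\ \to\ \max_{t\ge0}\left(\sqrt{\frac{d\Lambda t}3}-\frac{t^2}2\right)=2c_\Gamma\quad\text{in probability}. \tag{14}$$
The maximum is attained at $t=(d\Lambda/12)^{1/3}$.

*Step 2. Upper bound.* Put $h=\log n$. Call an atom $v$ *near* if $|v-u|\le hr$, and *far* otherwise. Let
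$$\theta=\int_{\rm near}\sqrt{Q_u(v-u)}\,d\mu(v)=O(r).$$
By (12) and the Cauchy–Schwarz inequality,
$$f(u)J\ge\tfrac12\theta^2-o(r^2). \tag{15}$$

Fix a maximal $(r/h)$-separated net in $S$. We discretize $\mu$ as follows. Move $u$ to a nearest net point $u'$, delete the far atoms, and move each near atom to a nearest net point. Divide the weights by $\mu(S)$ and round them down to multiples of $h^{-3}$. Finally, add mass at $u'$ to obtain a probability measure $\nu$.

The resulting pairs $(u',\nu)$ belong to a deterministic family of cardinality at most $r^{-d}h^{O(1)}=n^{d/3+o(1)}$.

The errors are negligible. For the far atoms,
$$\int_{\rm far}|v-u|^{1/2}d\mu\le\frac{\tau^2}{(hr)^{3/2}}=o(\sqrt r),\qquad \int_{\rm far}|v-u|\,d\mu\le\frac{\tau^2}{hr}=o(r).$$
Moving a point to the net changes $g$ by $O(r^2h^{-1/2})$. Each weight changes by $O(h^{-3})$, and multiplies an increment of $g$ of size $O(r^2h^{1/2})$ or a displacement of size $O(hr)$. Also $\int(v-u)\,d\mu=O(r^2)$. Therefore
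$$\int[g(u)-g(v)]\,d\mu=\mathbb P_nY+o(r^2),\qquad Y:=\int\xi\,d\nu-\xi(u'), \tag{16}$$
and
$$\bar\nu-u'=o(r),\qquad \int|v-u'|\,d\nu=O(r),\qquad \int\kappa_u(v-u')\,d\nu\le\Lambda\theta+o(r). \tag{17}$$

The variable $Y$ is centered and $|Y|\le1$. Since $\mathbb E(\xi(v)-\xi(v'))^2=\rho(v,v')$,
$$\mathbb EY^2=\int\rho(u',v)\,d\nu(v)-\frac12\iint\rho(v,v')\,d\nu(v)\,d\nu(v'). \tag{18}$$
By (C3) and (17), replacing $\rho(v,v')$ by $\kappa_u(v-v')$ throughout (18) causes an error $o(r)$. Jensen's inequality gives
$$\iint\kappa_u(v-v')\,d\nu\,d\nu\ge\int\kappa_u(v-\bar\nu)\,d\nu\ge\int\kappa_u(v-u')\,d\nu-o(r).$$
It follows that
$$\mathbb EY^2\le\tfrac12\Lambda\theta+o(r). \tag{19}$$

By Bernstein's inequality, $\mathbb P_nY>\sqrt{2z\,\mathbb EY^2/n}+z/n$ has probability at most $e^{-z}$. Take a union bound over the pairs $(u',\nu)$, with a suitable $z=(d/3+o(1))\log n$. Together with (15), (16) and (19), this shows that with probability tending to one,
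$$\Psi(\mu)\le r^2\left(\sqrt{\frac{d\Lambda t}3}-\frac{t^2}2\right)+o(r^2),\qquad t=\theta/r,$$
for all the measures $\mu$ under consideration. This is the upper bound in (14).

*Step 3. Lower bound.* If $\Lambda=0$, a Dirac measure suffices. Otherwise let $t=(d\Lambda/12)^{1/3}$, and choose $u_0\in S$ and $z_0\perp u_0$ with $Q_{u_0}(z_0)=1$ and $\kappa_{u_0}(z_0)=\Lambda$.

Fix $0<\eta<1$. The cap of radius $1/h$ about $u_0$ contains points $u_1,\dots,u_k$ at mutual distances at least $r^{1-\eta}$, with
$$k=n^{(1-\eta)d/3+o(1)}.$$
Let $z_j$ be the projection of $z_0$ onto $u_j^\perp$, and define
$$\lambda_j=|u_j+trz_j|,\qquad v_j^\pm=\frac{u_j\pm trz_j}{\lambda_j},\qquad \mu_j=\frac{\lambda_j}2\big(\delta_{v_j^+}+\delta_{v_j^-}\big).$$
Then $\bar\mu_j=u_j$, and these measures are admissible in (14) if $C_1$ is large. Put $Y_j=\frac12(\xi(v_j^+)+\xi(v_j^-))-\xi(u_j)$. By (12), (18) and (C3),
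$$\Psi(\mu_j)=\mathbb P_nY_j-\tfrac12t^2r^2+o(r^2),\qquad \mathbb EY_j^2=\tfrac12\Lambda tr+o(r). \tag{20}$$

If $Y_j\ne0$, then $|s_\Gamma(u_j)-m(u_j)|\le CrR$, where $R=1+\|\Gamma\|$. For $i\ne j$, conditions (C2) and (C4) thus give
$$|\mathbb EY_iY_j|\le\mathbb P(R>r^{-\eta/4})+C\,\frac{r^{2-\eta/2}}{r^{1-\eta}}=o(r).$$
So the correlations between distinct $Y_j$ tend to zero uniformly.

We apply the following consequence of [5, Proposition 2.1]. Take $n$ i.i.d. centered vectors in $\mathbb R^k$, $k\ge3$, whose coordinates have variance one and are bounded in absolute value by $B$. The Kolmogorov distance between the largest coordinate of their normalized sum and that of a centered Gaussian vector with the same covariance is at most $C(B^2\log^7(kn)/n)^{1/6}$.

For the standardized $Y_j$ we have $B^2=O(1/r)$, so this distance tends to zero. By Slepian's inequality [15], comparing with an equicorrelated vector whose correlation tends to zero, the Gaussian maximum is at least $(1-o_{\mathbb P}(1))\sqrt{2\log k}$. Hence
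$$\max_j\mathbb P_nY_j\ge r^2\left(\sqrt{(1-\eta)d\Lambda t/3}-o_{\mathbb P}(1)\right).$$
Combining this with (20) and letting $\eta\downarrow0$ proves (14).

*Step 4. The remainder.* By (1), (11) and the first assertion, all sample medians $L$ satisfy
$$\|f(s_L-m)-g\|_\infty\le(c_\Gamma+o_{\mathbb P}(1))r^2.$$
Fix $\eta>0$. If one of these norms were at most $(c_\Gamma-2\eta)r^2$, then for large $n$, (1) and (11) would give $D(L;\mathbb P_n)\ge\frac12-(c_\Gamma-\eta)r^2$. By the first assertion, this has probability tending to zero. ∎

**Example 4.9.** Let $\Gamma$ be the ball of fixed radius $\lambda>0$ centered at a standard Gaussian vector. Then $m(u)=\lambda|u|$, $f=(2\pi)^{-1/2}$, and $\rho(u,v)$ is the angle between $u$ and $v$ divided by $\pi$. Conditions (A) and (C1)–(C4) hold, with
$$\Lambda=\frac{(2\pi)^{1/4}}{\pi\sqrt\lambda}.$$
In particular, $\hat\alpha_n<1/2$ with probability tending to one. So no choice of directionwise sample medians is a support function, although the deepest sets follow those medians to within $O_{\mathbb P}((\log n/n)^{2/3})$.

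## 5. Discussion

Suppose that $\Gamma$ is compact-symmetric and satisfies (A) and (N). By Theorem 4.5, the following are equivalent:

- The center of symmetry is smooth.
- Every choice of sample Tukey medians is asymptotically Gaussian.
- Some choice has a Gaussian limit along some subsequence.
- Some choice has a limit of mean zero along some subsequence.
- The maximal sample depth is $1/2+o_{\mathbb P}(n^{-1/2})$.

Some nondegeneracy is needed. Let $K$ be any convex body with the origin in its interior, and let $\Gamma=YK$ with $Y$ uniform on $[1,2]$. The problem then reduces to the median of $Y$, which is asymptotically normal whatever the shape of $K$.

Example 4.9 shows that replacing Gaussian data points by balls of any fixed positive radius gives an asymptotically Gaussian median. This is compatible with the invariance of the depth under Minkowski addition proved in [9]. Adding a ball maps $\mathcal K_c(\mathbb R^p)$ onto a proper subfamily, and sets outside that subfamily can be deeper. Invariance of the depth therefore does not imply equivariance of its maximizers under Minkowski addition.

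Theorem 4.1 and Proposition 4.2 hold for all distributions. The limit theorems require the population median to have interior points. Medians of intermediate dimension, which lie between the present setting and that of [1, 17, 19], are not covered.
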